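# A Sharp Size Threshold for Spectral Initialization in Rotation Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we determine how large a measurement network can grow before spectral initialization fails. We consider rotation averaging over SO(3) on the $s\times s\times s$ cube, with independent Langevin noise of concentration $\kappa\to\infty$. Existing guarantees compare the noise with a spectral gap, and none is informative beyond $s\asymp\kappa^{1/2}$. We show that the estimator has a *sharp threshold* at $s=\kappa\log\kappa$. If $s\sim\ell\,\kappa\log\kappa$, its root-mean-square error is $\kappa^{-\min(1/2,\,1-\ell)+o(1)}$ for $0<\ell<1$, and is bounded away from zero in probability for $\ell>1$. On both sides of the threshold the eigenvectors concentrate at the corners of the cube and are asymptotically orthogonal to the ground truth. Rounding recovers the rotations as long as tunneling between the corners is stronger than the random differences between them. Normalizing the connection Laplacian only triples the threshold. A simple correction of its diagonal removes this transition at no computational cost.

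## 1 Introduction

Rotation averaging is the problem of recovering a set of orientations from noisy measurements of their relative rotations. It is also the usual first stage in initializing pose-graph SLAM. Since maximum likelihood estimation is nonconvex, a common approach is to compute the three lowest eigenvectors of the connection Laplacian and round them to rotations.

Doherty, Rosen and Leonard [6] bounded the error of this *spectral initialization* by the ratio of the noise magnitude to the spectral gap. On their Cube benchmark, the bound overestimates the observed error by a factor that grows quickly with the size of the cube. This raises a question about the estimator itself: *for a sensor of given precision, how large can the cube be before spectral initialization fails, and what makes it fail?*

We answer this question for the rotation-only estimator of [6], under the noise model of that paper, on the cube with all loop closures present. The critical side length is $\kappa\log\kappa$, with leading constant one. Below it we find the exact error exponent, and above it we prove that the error does not vanish.

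The cause is a boundary effect. Noise shrinks the mean of each measurement by a factor of about $1-1/(2\kappa)$, so each edge adds a small potential at its endpoints. Boundary vertices have fewer edges, and the eight corners therefore act as identical potential wells. Tunneling couples adjacent wells with strength of order $\kappa^{-2}e^{-s/(2\kappa)}$. The noise also gives each well a random symmetric $3\times3$ energy matrix of order $\kappa^{-5/2}$. While tunneling dominates, the corners share a common frame, and rounding discards the harmless variation in amplitude. Once the random energies dominate, each corner selects its own axes. The two effects balance at $s=\kappa\log\kappa$.

Section 2 reviews related work. Section 3 formulates the problem, and Section 4 describes three spectral estimators. Section 5 states the results, which are proved in the appendices.

## 2 Related work

Guarantees for spectral synchronization on general graphs are expressed through the spectral gap. On the cube, the bound of [6] on the root-mean-square error is at least of order $s^2\kappa^{-1/2}$, so it is informative only for $s\ll\kappa^{1/4}$. McRae and Boumal [16] obtain a bound of the same form for low-rank relaxations. The Cheeger inequality of Bandeira, Singer and Spielman [3] also involves the inverse gap. For planar rotations, Filbir, Krahmer and Melnyk [8] and Guzel, McRae and Zhang [9] bound the error by the residual of the ground truth divided by the square root of the gap. Bounds of this type reach $s\ll\kappa^{1/2}$. Corollary 7 shows that no argument requiring the eigenvectors to be close to the ground truth can reach the actual threshold.

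Sharper results are known on complete and Erdős–Rényi graphs [15, 22], including a phase transition at high noise [18]. The transition studied here occurs at vanishing noise. Abbe et al. [1] showed that a different estimator synchronizes three-dimensional grids of any size at small fixed noise. The failure we identify therefore belongs to the spectral relaxation.

Our analysis borrows several ideas from mathematical physics. Tunneling between corners of a Robin Laplacian was studied by Helffer and Pankrashkin [11], following Helffer and Sjöstrand [12]. The sensitivity of symmetric wells to small perturbations is due to Jona-Lasinio, Martinelli and Scoppola [14]; see also Simon [21]. We use a stream function as in the homogenization of incompressible flows [2], and a matrix version of the change of variables of Hairer and Labbé [10]. Modified diagonals appear, for other reasons, in [7] and in the Bethe Hessian [20]. To our knowledge, the reduction of a noisy connection Laplacian to a tunneling problem between corners, and the resulting threshold for the rounded estimator, are new.

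## 3 Preliminaries and formulation

### 3.1 Notation and preliminaries

**The cube:** The vertex set is $\{1,\dots,s\}^3$, with $s\ge2$ and $n=s^3$. Edges $e=(i,j)$ join nearest neighbors and point in the increasing direction. For a vertex field $y$, put $\nabla y_e=y_j-y_i$ and $\bar y_e=(y_i+y_j)/2$. Let $D$ be the degree matrix, and define

$$L=\nabla^{\mathsf T}\nabla,\qquad G=L^\dagger,\qquad P=I-\nabla G\nabla^{\mathsf T},\qquad B=6I-D.$$

Thus $P$ is the orthogonal projection onto $\ker\nabla^{\mathsf T}$, and $B$ counts the faces of the cube containing each vertex. Scalar operators act entrywise on vector and matrix fields. We write $|\cdot|$ for the Euclidean or Frobenius norm of one value, $\|\cdot\|_p$ for the $\ell^p$ norm of a field, and $\|\cdot\|=\|\cdot\|_2$.

**Quadratic forms:** For symmetric $T$, put $T[x,y]=\langle x,Ty\rangle$ and $T[y]=T[y,y]$, and let

$$\|y\|_*^2=\|\nabla y\|^2+s^{-2}\|y\|^2,\qquad \|T\|_{\rm form}=\sup_{y\neq0}|T[y]|/\|y\|_*^2 .$$

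On a path with $s$ vertices, $\|f\|_\infty^2\le s^{-1}\|f\|^2+2\|f\|\|\nabla f\|$. Summing over parallel lines gives, for every coordinate slice $\mathcal S$ of the cube,

$$\sum_{x\in\mathcal S}|y_x|^2\le s^{-1}\|y\|^2+2\|y\|\|\nabla y\|\le 2s\|y\|_*^2. \tag{1}$$

**Asymptotics:** We consider sequences of instances with $\kappa\to\infty$ and $s\le\kappa^{9/8}$, and set $\sigma^2=(2\kappa-\tfrac14)^{-1}$. We write $X\prec Y$ if $(\mathbb E|X|^p)^{1/p}\le C_{p,c}\,\sigma^{-c}Y$ for all $p\geq1$ and $c>0$, uniformly in any indices. This relation is preserved by products and by maxima over polynomially many indices. We write $X\lesssim Y$ or $X=\tilde O(Y)$ for $|X|\le\sigma^{-o(1)}Y$. Finitely many bounds $X\prec Y$ imply the corresponding bounds $X\lesssim Y$ on an event of probability $1-o(1)$, which we call the *good event*.

**Orbit distances:** As in [6], $d_{\mathcal S}(X,Y)=\min_{O\in \mathrm{SO}(3)}\|X-OY\|_F$, and $d_{\mathcal O}$ is the same minimum over $\mathrm O(3)$. We write $\Pi(X)$ for any nearest rotation to $X$. The triangle inequality gives

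$$|\Pi(X)-R|\le2|X-R|\qquad\text{for all }R\in \mathrm{SO}(3). \tag{2}$$

### 3.2 Problem formulation

Each vertex carries an unknown rotation $\underline R_i\in \mathrm{SO}(3)$. On each edge we observe $\tilde R_{ij}=\underline R_i^{\mathsf T}\underline R_jR^\epsilon_{ij}$. The $R^\epsilon_{ij}$ are independent, with density proportional to $\exp(\kappa\operatorname{tr}R)$ with respect to Haar measure. The connection Laplacian is $\tilde Q=\kappa H$, where

$$H[y]=\sum_{e=(i,j)}|y_i-\tilde R_{ij}y_j|^2,\qquad y_i\in\mathbb R^3 .$$

The noise law is invariant under inversion and conjugation. Hence the edge directions are immaterial, and after conjugating $H$ by $\operatorname{Diag}(\underline R_i)$ we may assume $\underline R_i=I$. We then write $U_e=\tilde R_{ij}$.

**Lemma 1 (Gaussian model).** Let $\omega_e\sim\mathcal N(0,\sigma^2I_3)$ be independent, and let $\xi_e$ be the cross-product matrix of $\omega_e$. Fix a smooth, compactly supported function $f_0$ equal to $2\arcsin(r/2)/r$ for $r\le1$. Then the total variation distance between the laws of $(U_e)_e$ and $(\exp(f_0(|\omega_e|)\xi_e))_e$ tends to zero.

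*Proof.* Represent a rotation with angle $\vartheta$ and axis $v$ by $\omega=2\sin(\vartheta/2)v$. Its trace is $3-|\omega|^2$, and Haar measure is proportional to $(1-|\omega|^2/4)^{-1/2}d\omega$. On $|\omega|\le1$, the Langevin density is therefore proportional to $e^{-|\omega|^2/(2\sigma^2)}(1+O(|\omega|^4))$. Both laws give exponentially small mass to $|\omega|>1$. The squared Hellinger distance is thus $O(\sigma^8)$ per edge, and $O(s^3\sigma^8)=o(1)$ in total. ∎

From now on we use the Gaussian model. Conclusions that hold in probability transfer to the Langevin model.

## 4 Spectral methods for initialization

We treat three estimators together. Each solves a generalized eigenproblem $Ky=\lambda Ny$, and each has a *boundary coefficient* $\varrho$.

| Estimator | $K$ | $N$ | $\varrho$ |
|---|---|---|---|
| Standard [6] | $H$ | $I$ | $1$ |
| Normalized [3] | $H$ | $D/6$ | $1/3$ |
| Corrected | $H-D/(2\kappa)$ | $I$ | $0$ |

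In the original scaling, the corrected estimator replaces $\tilde Q$ by $\tilde Q-\frac12D$.

**Algorithm 1 (Spectral initialization).**

1. Compute $N$-orthonormal eigenvectors $y^1,y^2,y^3$ for the three smallest eigenvalues.
2. Let $Y^*\in\mathbb R^{3\times3n}$ have rows $\sqrt n\,(y^k)^{\mathsf T}$, and denote its $3\times3$ blocks by $Y^*_x$.
3. If fewer than half of the blocks have positive determinant, change the sign of $y^1$.
4. Return $R^{(0)}_x=\Pi(Y^*_x)$.

Step 3 resolves the reflection ambiguity by the majority rule of [19]. We measure accuracy by

$$\mathrm{err}=n^{-1/2}\,d_{\mathcal S}(\underline R,R^{(0)}).$$

## 5 Main results

The analysis makes two reductions. Lemma 2 replaces the data matrix by a deterministic scalar operator. Lemmas 3–5 reduce the eigenproblem further to one on the eight corners. The threshold (Theorem 6) and the guarantee for the corrected estimator (Theorem 8) follow from these.

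Put $m=1+\sigma^2s$ and $\eta=\sigma m^{7/2}$. Define

$$A=L-\varrho\sigma^2B-E_0I,$$

where $E_0$ is chosen so that the smallest eigenvalue of $A$ is zero. We prove the following lemma in Appendix A.

**Lemma 2 (Effective operator).** There are a deterministic number $E$ and a random block-diagonal matrix $\Psi$, with $\Psi_x-I\prec\sigma m^{1/2}$, such that

$$\Psi^{\mathsf T}(K-EN)\Psi=A+W,\qquad \|W\|_{\rm form}\prec\eta .$$

The matrix $W$ couples only equal or adjacent vertices.

For $\varrho>0$, the operator $A$ is a Laplacian with an attractive boundary. We measure the size of the cube by

$$\ell=\lim\frac{\varrho\, s}{\kappa\log\kappa}. \tag{3}$$

The next three lemmas, proved in Appendix B, assume $0<\ell<\infty$. Define

$$e^\beta=1+\varrho\sigma^2,\qquad q=e^{-\beta(s-1)}=\sigma^{\ell+o(1)} .$$

In this regime $\beta s\to\infty$, $\beta s\lesssim1$ and $\eta\lesssim\sigma$. The letters $\alpha,\gamma$ range over the eight corners. We put $w_\alpha(x)=e^{-\beta|x-\alpha|_1}$, and let $\Delta$ be the Laplacian of the 3-regular cube graph on the corners.

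**Lemma 3 (Corner states).** There are orthonormal scalar fields $\phi_\alpha$, permuted by the reflections of the cube, such that

$$A\phi_\alpha=t\sum_\gamma\Delta_{\alpha\gamma}\phi_\gamma,\qquad t=(4+o(1))\beta^2q,$$

and $A\succeq\beta^2 I$ on their orthogonal complement. Uniformly on the cube,

$$\phi_\alpha=(2\beta)^{3/2}\Big(w_\alpha+o(1)\sum_\gamma w_\gamma\Big),\qquad |\phi_\alpha|+s|\nabla\phi_\alpha|\lesssim s^{-3/2}w_\alpha . \tag{4}$$

The noise enters through the symmetric $3\times3$ matrices $T_\alpha$ defined by $u^{\mathsf T}T_\alpha u=W[\phi_\alpha u]$.

**Lemma 4 (Corner energies).** There are deterministic numbers $\bar T\lesssim\sigma^5$ and $\nu\asymp\sigma^5$ such that the matrices $M_\alpha=(T_\alpha-\bar TI)/\nu$ satisfy $M_\alpha\prec1$ and converge jointly in law to eight independent copies of $(\operatorname{tr}\Gamma)I-\Gamma$. Here $\Gamma$ is a $3\times3$ GOE matrix. In particular, the limit law has a density.

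The ratio of disorder to tunneling is therefore

$$\varepsilon=\nu/t\asymp\sigma/q=\sigma^{1-\ell+o(1)} .$$

Rounding rescales every block, so we need to know the eigenvectors even where they are very small. The next lemma describes them with small *relative* error.

**Lemma 5 (Eight-corner model).** On the good event there are $3\times3$ matrices $X_\alpha$, matrix fields $r_\alpha$, and $\Lambda=\operatorname{Diag}(\mu_1,\mu_2,\mu_3)=\tilde O(1)$ such that

$$n^{-1/2}(Y_x^*)^{\mathsf T}=\Psi_x\sum_\alpha\big(\phi_\alpha(x)X_\alpha+r_\alpha(x)\big),\qquad \|r_\alpha/w_\alpha\|_*\lesssim\sigma|X_\alpha|/s, \tag{5}$$

$$(\Delta X)_\alpha+\varepsilon(M_\alpha X_\alpha-X_\alpha\Lambda)=\tilde O(\sigma+\sigma\varepsilon|X_\alpha|),\qquad \sum_\alpha X_\alpha^{\mathsf T}X_\alpha=I+\tilde O(\sigma). \tag{6}$$

These lemmas yield our main theorem. It and the remaining results are proved in Appendix C.

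**Theorem 6 (Sharp threshold).** Consider the standard or the normalized estimator, and suppose that the limit (3) exists and is finite.

- **(a)** If $\ell=0$, then $\mathrm{err}\le\kappa^{-1/2+o(1)}$ with probability tending to one.
- **(b)** If $0<\ell<1$, then $\mathrm{err}=\kappa^{-\min(1/2,\,1-\ell)+o(1)}$ with probability tending to one.
- **(c)** If $\ell>1$, then $\mathbb P(\mathrm{err}>c_\kappa)\to1$ for every sequence $c_\kappa\to0$. This holds however the sign in Step 3 is chosen.

Thus the threshold is $\kappa\log\kappa$ for the standard estimator and $3\kappa\log\kappa$ for the normalized one. Up to half the threshold, the error has the exponent of the Cramér–Rao bound [4]. Part (c) also shows that no guarantee for these estimators can tend to zero with the noise uniformly in the number of poses, even when the noise is independent and isotropic.

**Corollary 7.** For the standard estimator and every $\ell\in(0,\infty)$, we have $d_{\mathcal O}(\underline R,Y^*)^2/n\to6$ in probability.

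The value $6$ is the largest possible. In Theorem 6(b), rounding therefore recovers the ground truth from eigenvectors that are asymptotically orthogonal to it.

The corrected estimator has no corner wells, and it remains accurate polynomially far beyond the threshold.

**Theorem 8 (Corrected estimator).** For $2\le s\le\kappa^{9/8}$, with probability tending to one, the corrected estimator satisfies

$$\mathrm{err}\le\kappa^{-1/2+o(1)}(1+s/\kappa)^{7/2}.$$

This bound tends to zero throughout the stated range. It equals $\kappa^{-1/2+o(1)}$ on every cube covered by Theorem 6.

## 6 Conclusion

We have located the size at which spectral initialization fails on the cube under independent noise. The failure is governed by an exponentially small tunneling gap that the noise itself creates, and that the algebraic connectivity does not reveal. A diagonal correction removes this mechanism. The results are asymptotic in $\kappa$, and failure is proved for $s$ of order $\kappa\log\kappa$. We do not treat sparse loop closures or the data matrix with translations, and we do not expect the exponent $9/8$ in Theorem 8 to be optimal.

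## Appendix A: The effective operator

### A.1 Standard estimates

Let $r_{xy}=1+|x-y|$, and let $d_x$ be one plus the distance from $x$ to the boundary. An edge is located at its initial vertex. Let $G_\infty$ be the Green's function of $\mathbb Z^3$. With $k\le2$ differences, at most one in each variable,

$$|\nabla^kG_\infty(x,y)|\le Cr_{xy}^{-1-k},\qquad |\nabla^k(G-G_\infty)(x,y)|\le C(r_{xy}+d_x)^{-1-k}. \tag{7}$$

To see this, recall that the heat kernel of $\mathbb Z^3$ satisfies $|\nabla^kp_\tau(z)|\le C_j(1+\tau)^{-(3+k)/2}(1+|z|^2/(1+\tau))^{-j}$ for every $j$. The heat kernel of the cube is the sum of $p_\tau(x-y')$ over the mirror images $y'$ of $y$. Every image other than $y$ is at distance at least $\max(|x-y|,d_x)$ from $x$. Subtract $1/n$ and integrate over $\tau\le s^2$. By the cosine expansion, larger times contribute $O(s^{-1-k})$.

By (7) and Young's inequality, $\nabla G$ and $G\nabla^{\mathsf T}$ have $\ell^2\to\ell^6$ norm $\prec1$, and $P$ has $\ell^6\to\ell^6$ norm $\prec1$.

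We use three probabilistic facts.

- *Hypercontractivity* [13]. All moments of a Gaussian polynomial of bounded degree are controlled by its $L^2$ norm.
- *The Gaussian Poincaré inequality* [17]. Let $\delta X$ be the derivative of $X$ in a direction $\delta\omega$ with $\|\delta\omega\|\le\sigma$. Then $\|X-\mathbb EX\|_{L^p}\le C_p\|\sup_{\delta\omega}|\delta X|\|_{L^p}$. All bounds on variations below are uniform in $\delta\omega$.
- *Isotropy.* Conjugating every $\xi_e$ by the same rotation preserves the law and conjugates each matrix field constructed below. The mean of such a field is therefore a multiple of $I$.

### A.2 Negligible forms

Call a form *negligible* if its form norm is $\prec\sigma m^{3/2}$, and write $\equiv$ for equality up to a negligible form. A *potential* is a form $V[y]=\sum_xy_x^{\mathsf T}V_xy_x$ with $V_x$ symmetric. A *drift* is a form $\langle F\bar y,\nabla y\rangle$, where $F$ is a matrix field on the edges. For symmetric $F$,

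$$(\nabla^{\mathsf T}F)[y]=2\langle F\bar y,\nabla y\rangle. \tag{8}$$

**Lemma 9.** The following forms are negligible. Here $f$ ranges over deterministic scalar fields.

1. A drift with $F\prec\sigma^3m^{1/2}$, or a potential with $V\prec\sigma m^{3/2}s^{-2}$.
2. A potential with $\langle f,V\rangle\prec\sigma^3\|f\|+\sigma^4\|f\|_{6/5}$.
3. A potential with $|V_x|\le C\sigma^4d_x^{-1/2}$, or a drift with $|F_e|\le C\sigma^2d_e^{-2}$.
4. A drift with $\nabla^{\mathsf T}F=0$ and $\langle f,F\rangle\prec\sigma\|f\|$.

*Proof.* Part 1 follows from $\|y\|\le s\|y\|_*$.

For part 2, write $V$ as its spatial average plus $\nabla^{\mathsf T}F$, where $F=\nabla GV$. The rows of $\nabla G$ have $\ell^2$ norm $O(1)$ and $\ell^{6/5}$ norm $O(s^{1/2})$, so $F\prec\sigma^3m^{1/2}$. The average is $\prec\sigma^3s^{-3/2}+\sigma^4s^{-1/2}$. Now apply (8) and part 1.

For part 3, summing (1) over slices gives $\sum d_x^{-1/2}|y_x|^2\le Cs^{3/2}\|y\|_*^2$ and $\sum d_x^{-4}|y_x|^2\le Cs\|y\|_*^2$. The first bound handles the potential. The second, with Cauchy–Schwarz, handles the drift.

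For part 4, extend $F$ by zero to $\mathbb Z^3$, where it remains divergence-free. Let $F_k$ be its component in direction $k$, and put $\Theta_{kl}=\nabla_kG_\infty F_l-\nabla_lG_\infty F_k$. Then $F_l=\sum_k\nabla_k^{\mathsf T}\Theta_{kl}$. Moreover $\Theta\prec\sigma$, because $\nabla G_\infty$ is square summable.

Extend $y$ by reflection and a cutoff to a cube of side $3s$, so that its gradient has norm at most $C\|y\|_*$. Summation by parts expresses the drift as a sum over unit squares. Each term is an entry of $\Theta$ times the circulation of $\bar f\,\nabla g$ around the square, where $f$ and $g$ are coordinates of $y$. This circulation is unchanged when a constant is subtracted from $f$. It is therefore bounded by $C\sum|\nabla y_e|^2$, summed over the four sides. The form norm is thus $\prec\sigma$. ∎

### A.3 Proof of Lemma 2

**Step 1: Removing the gradient part of the noise.** Put $\theta=-G\nabla^{\mathsf T}\xi$ and $a=\xi+\nabla\theta=P\xi$. These are independent antisymmetric Gaussian fields, whose coordinates have covariances $\sigma^2G$ and $\sigma^2P$. For $z_e=(a_e,\theta_i,\theta_j)$ we have

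$$z\prec\sigma,\qquad \|\delta a\|+\|\nabla\delta\theta\|+\|\delta z\|_6\prec\sigma. \tag{9}$$

The matrix $H'=e^{-\theta}He^{\theta}$ is the connection Laplacian of $U'_e=e^{-\theta_i}U_ee^{\theta_j}$. This is a bounded smooth function of $z_e$ with bounded derivative. Write $U'=I-S/2+J$, with $S$ symmetric and $J$ antisymmetric. The Baker–Campbell–Hausdorff formula gives

$$J=a+b+O(|z|^3),\qquad S=-a^2-(ab+ba)+S_4(z),\qquad b=[a-\tfrac12\nabla\theta,\ \bar\theta],$$

where $|S_4(z)|\le C|z|^4$ and the derivative of $S_4$ is $O(|z|^3)$.

For an edge field $F$, put $(\Sigma F)_x=\frac12\sum_{e\ni x}F_e$. Expanding the squares yields

$$H'[y]=\|\nabla y\|^2+2\langle J\bar y,\nabla y\rangle+(\Sigma S)[y]-\tfrac12\langle S\nabla y,\nabla y\rangle. \tag{10}$$

The last term is negligible because $S\prec\sigma^2$. By Lemma 9(1), so is the cubic remainder in $J$.

**Step 2: The cubic and quartic parts of $S$.** The first Wiener chaos of $ab+ba$ is a sum of equivariant linear maps from $\mathbb R^3$ to symmetric matrices. These maps vanish, because the symmetric matrices split into irreducible representations of dimensions 1 and 5. Hence $ab+ba$ lies in the third chaos.

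By Wick's formula and (7), its covariance between edges $e$ and $e'$ is $O(\sigma^6r_{ee'}^{-3})$. The row sums of this kernel are $O(\sigma^6\log s)$, so $\langle f,ab+ba\rangle\prec\sigma^3\|f\|$.

By (9), $\|\delta S_4\|_6\prec\sigma^4$. The Poincaré inequality then gives $\langle f,S_4-\mathbb ES_4\rangle\prec\sigma^4\|f\|_{6/5}$. Both fluctuations are negligible by Lemma 9(2).

The covariance of $z_e/\sigma$ is within $O(d_e^{-1})$ of a fixed matrix, so its square root is within $O(d_e^{-1/2})$ of a fixed matrix. Coupling the corresponding Gaussian vectors gives $\mathbb ES_4(z_e)=c_4I+O(\sigma^4d_e^{-1/2})$, where $c_4=O(\sigma^4)$ does not depend on $e$. Lemma 9(3) now shows that $\Sigma S_4\equiv3c_4I$.

**Step 3: The mean of the quadratic part.** We have $-\mathbb Ea_e^2=2\sigma^2P_{ee}I$, where $P_{ee}=1-G_{ii}-G_{jj}+2G_{ij}$. Put $\zeta_x=G_{xx}$. Since $(LG)_{xx}=1-1/n$,

$$\sum_{e\ni x}P_{ee}=D_{xx}-2+2/n+(L\zeta)_x .$$

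This is a local form of Foster's identity; compare [5]. By (7), $|\nabla\zeta_e|\le Cd_e^{-2}$. Hence $\sigma^2L\zeta$ is negligible by (8) and Lemma 9(3), and

$$-\Sigma\,\mathbb Ea^2\equiv\sigma^2(4+2/n)I-\sigma^2B .$$

**Step 4: Removing the quadratic fluctuations.** Put $V_2=-\Sigma(a^2-\mathbb Ea^2)$. Isotropy gives $\mathbb Eb=0$. By Wick's formula and (7), the covariances of $V_2$ and $b$ are $O(\sigma^4r^{-6})$ and $O(\sigma^4r^{-4})$. Both kernels are summable, so

$$\langle f,V_2\rangle,\ \langle f,b\rangle\prec\sigma^2\|f\|. \tag{11}$$

The drift $a+Pb$ is therefore negligible by Lemma 9(4). The spatial average of $V_2$ is negligible by Lemma 9(1). Define

$$Z=-G(V_2+\nabla^{\mathsf T}b).$$

By (7) and (11), $Z\prec\sigma^2s^{1/2}\le\sigma m^{1/2}$ and $\nabla Z\prec\sigma^2$. By (8), the remaining random terms in (10) add up to $-2\langle(\nabla Z)\bar y,\nabla y\rangle$.

Completing the square subtracts $\|(\nabla Z)\bar y\|^2\equiv(\Sigma Q)[y]$, where $Q=(\nabla Z)^{\mathsf T}\nabla Z$. We claim that $\Sigma Q\equiv cI$ for a deterministic $c=O(\sigma^4)$.

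From (9), $\|\delta V_2\|+\|\delta b\|_6\prec\sigma^2$. Hence $\|\nabla\delta Z\|_6\prec\sigma^2$ and $\|\delta Q\|_6\prec\sigma^4$. The fluctuation $Q-\mathbb EQ$ is therefore negligible, as in Step 2.

The mean $\mathbb EQ_e$ is a multiple of $I$. Since symmetric and antisymmetric matrices are orthogonal, its trace is a sum of two expressions $\langle k,\mathcal Ck\rangle$. In the first, $k$ is row $e$ of $\nabla G$ and $\mathcal C$ is the covariance kernel of $V_2$, summed over matrix entries. In the second, $k$ is row $e$ of $\nabla G\nabla^{\mathsf T}$ and $\mathcal C$ is the corresponding kernel of $b$.

Define $k_\infty$ and $\mathcal C_\infty$ by the same formulas on $\mathbb Z^3$, and let $k'$ be the restriction of $k_\infty$ to the ball of radius $d_e/2$ about $e$. Then (7) gives three bounds:

- $\mathcal C$ and $\mathcal C_\infty$ have operator norm $O(\sigma^4)$;
- $\|k_\infty\|=O(1)$ and $\|k-k'\|+\|k_\infty-k'\|=O(d_e^{-1/2})$;
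- on the ball, $|\mathcal C-\mathcal C_\infty|\le C\sigma^4d_e^{-1}r^{-3}$.

Hence $\langle k,\mathcal Ck\rangle=\langle k_\infty,\mathcal C_\infty k_\infty\rangle+O(\sigma^4d_e^{-1/2})$. The first term is independent of $e$ by lattice symmetry, and Lemma 9(3) proves the claim.

We have shown that, for a deterministic $E_1=\sigma^2(4+2/n)+O(\sigma^4)$,

$$(H'-E_1I)[y]\equiv\|\nabla y-(\nabla Z)\bar y\|^2-\sigma^2B[y].$$

Substitute $y=(I+Z)\psi$. Since $\|y\|_*\prec m\|\psi\|_*$ uniformly in $\psi$, negligible forms in $y$ have form norm $\prec\eta$ in $\psi$. The product rule gives

$$\nabla y-(\nabla Z)\bar y-\nabla\psi=\bar Z\,\nabla\psi-(\nabla Z)\overline{Z\psi},$$

and the right side has norm $\prec\sigma m^{3/2}\|\psi\|_*$. By (1), the form $\sigma^2(B[y]-B[\psi])$ is negligible. With $\Psi=e^\theta(I+Z)$, we conclude that

$$\|\Psi^{\mathsf T}(H-E_1I)\Psi-(L-\sigma^2B)\|_{\rm form}\prec\eta .$$

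**Step 5: The three estimators.** For the normalized estimator, $H-E_1N=H-E_1I+E_1B/6$, and $E_1/6=\frac23\sigma^2+O(\sigma^4+\sigma^2/n)$. For the corrected estimator, $K=H-(3/\kappa)I+(\sigma^2+O(\sigma^4))B$. By (1), in each case we obtain $L-\varrho\sigma^2B$ up to form norm $\prec\eta$.

Inequality (1) also gives

$$\sigma^2B[y]\le\tfrac12\|\nabla y\|^2+C\sigma^2ms^{-1}\|y\|^2, \tag{12}$$

so $-C\sigma^2m/s\le E_0\le0$. Consequently $E_0(I-\Psi^{\mathsf T}N\Psi)$ has form norm $\prec\eta$, and we may absorb $E_0$ into $E$. Finally, $W$ has the stated sparsity because $\Psi$ is block diagonal. ∎

## Appendix B: Analysis of the corners

### B.1 The three lowest eigenpairs

This subsection applies in all cases of Theorems 6 and 8. There, either $\varrho=0$ or $m\lesssim1$, so (12) gives

$$\|\psi\|_*^2\le2A[\psi]+\tilde O(s^{-2})\|\psi\|^2. \tag{13}$$

Work on the good event, and let $\phi_0$ be the positive unit null vector of $A$. Let $y$ be one of the three computed eigenvectors, with eigenvalue $E+\lambda$, and put $\psi=\Psi^{-1}y$. Then $\|\psi\|\asymp1$ and

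$$(A+W_\lambda)\psi=0,\qquad W_\lambda=W-\lambda\Psi^{\mathsf T}N\Psi. \tag{14}$$

The min–max principle, with trial space $\{\phi_0u:u\in\mathbb R^3\}$, bounds $\lambda$ from above. Lemma 2 and (13) bound it from below. Together with the result of testing (14) against $\psi$, these give

$$|\lambda|\lesssim\eta s^{-2},\qquad \|W_\lambda\|_{\rm form}\lesssim\eta,\qquad \|\psi\|_*\lesssim s^{-1}. \tag{15}$$

The operator $L-\varrho\sigma^2B$ is the sum of three copies of an operator $h$ on the path, one for each coordinate. Explicitly, $(hf)_x=2f_x-f_{x-1}-f_{x+1}$, with the conventions $f_0=e^\beta f_1$ and $f_{s+1}=e^\beta f_s$. The ground state of $h$ is a centered hyperbolic cosine, which is constant if $\beta=0$. By log-convexity and these conventions, its consecutive ratios lie in $[e^{-\beta},e^\beta]$. Hence

$$\max\phi_0/\min\phi_0\le e^{3\beta s}. \tag{16}$$

In the rest of this appendix, $0<\ell<\infty$.

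### B.2 Proof of Lemma 3

The function $e^{-\beta_\pm(x-1)}\pm e^{-\beta_\pm(s-x)}$ is an eigenvector of $h$, with eigenvalue $\lambda_\pm=2-2\cosh\beta_\pm$, provided that

$$e^{\beta_\pm-\beta}=\frac{1\pm e^{-\beta_\pm(s-1)}}{1\pm e^{-\beta_\pm(s+1)}} .$$

For $|\beta_\pm-\beta|\le3\beta q$, the right side is $1\pm(2+o(1))\beta q$. The intermediate value theorem gives solutions $\beta_\pm=\beta\pm(2+o(1))\beta q$. Since $h$ is a rank-two perturbation of a positive semidefinite matrix, its other eigenvalues are nonnegative. Also $\lambda_+\le2-2\cosh\beta\le-\beta^2$.

Let $h_\pm$ be the unit eigenvectors. Put $\chi=(h_++h_-)/\sqrt2$, and let $\chi'$ be its mirror image. Then $\chi$ and $\chi'$ are orthonormal, and

$$(h-\lambda_+)\chi=t(\chi-\chi'),\qquad t=(\lambda_--\lambda_+)/2=(4+o(1))\beta^2q .$$

Define the $\phi_\alpha$ as the eight tensor products of $\chi$ and $\chi'$. The spectral assertions follow.

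Put $\varphi(x)=e^{-\beta(x-1)}$ and $c_0=(1-e^{-2\beta})^{1/2}$. Replacing $\beta_\pm$ by $\beta$ changes each exponential and its differences by a factor $1+O(\beta sq)$. The normalizing constants are $c_0(1+O(\beta sq))/\sqrt2$. Hence

$$|\chi-c_0\varphi|+\beta^{-1}|\nabla(\chi-c_0\varphi)|\le Cc_0\,\beta sq .$$

We have $\varphi\ge q$, and the sum of $\varphi$ and its mirror image is at least $q^{1/2}$. Taking tensor products gives (4). ∎

### B.3 Proof of Lemma 4

Lemma 2 and (4) give $T_\alpha\prec\sigma^5$. The construction of $\Psi$ commutes with reflections of the cube. Together with isotropy, this shows that $\mathbb ET_\alpha=\bar TI$, with $\bar T$ independent of $\alpha$.

Let $F_\alpha$ be the diagonal operator on edge fields with entries $(\bar\phi_\alpha)_e^2$. We compare $T_\alpha$ with

$$T^0_\alpha=\sum_eF_\alpha(e)\,a_e^{\mathsf T}a_e .$$

Fix a unit vector $u$ and put $y=\Psi\phi_\alpha u$. Then $u^{\mathsf T}T_\alpha u=(K-EN)[y]-3t$. With $\Xi=\Psi^{-1}\delta\Psi$, differentiation gives

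$$u^{\mathsf T}\delta T_\alpha\, u=2(A+W)[\Xi\phi_\alpha u,\phi_\alpha u]+\delta H[y]. \tag{17}$$

We may assume $\max|Z_x|\le1/2$ here. The complementary event has probability smaller than every power of $\sigma$, while the moments of $\delta T_\alpha$ are polynomially bounded.

We first show that $\|\Xi\|_*\prec1$. Write

$$\Xi=(I+Z)^{-1}\big(\Xi_1(I+Z)+\delta Z\big),\qquad \Xi_1=\int_0^1e^{-\tau\theta}\,\delta\theta\,e^{\tau\theta}\,d\tau .$$

The fields $\delta\theta$ and $\delta Z$ have zero spatial average, so their $*$-norms are controlled by their gradients. Thus

$$\|\Xi_1\|_*\le C(1+s\|\nabla\theta\|_\infty)\|\nabla\delta\theta\|\prec1,\qquad \|\delta Z\|_*\le C(s\|\delta V_2\|+\|\delta b\|)\prec1 .$$

Multiplication by $(I+Z)^{\pm1}$ has norm $\prec1$ for $\|\cdot\|_*$, which proves the bound.

It follows that $\|\Xi\phi_\alpha u\|_*\prec s^{-3/2}$. Since $\|A\phi_\alpha\|\le Ct$, the first term in (17) is $\prec ts^{-1/2}+\sigma s^{-5/2}\prec\sigma^5(q+\sigma)$.

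The second term is $\delta H[y]=2\sum_e\langle U_ey_j-y_i,\ \delta U_e\,y_j\rangle$. By (4) and the expansions in Appendix A.3,

$$U_ey_j-y_i-\bar\phi_\alpha a_eu\prec\sigma^2s^{-3/2},\qquad \delta U_e\,y_j-\bar\phi_\alpha\,\delta\xi_e\,u\prec\sigma s^{-3/2}|\delta\xi_e| .$$

Hence $\delta H[y]$ equals $2\langle F_\alpha a u,\delta\xi\, u\rangle$ up to an error $\prec\sigma^6$.

The variation of $u^{\mathsf T}T^0_\alpha u$ is the same expression with $P\delta\xi$ in place of $\delta\xi$. The difference is therefore controlled by $(I-P)F_\alpha a=[F_\alpha,P]a$. Since $|F_\alpha(e)-F_\alpha(e')|\lesssim s^{-4}r_{ee'}$ and $|P_{ee'}|\le Cr_{ee'}^{-3}$,

$$\|[F_\alpha,P]\|_F\lesssim s^{-5/2}. \tag{18}$$

The difference is thus $\prec\sigma^2s^{-5/2}$. The Poincaré inequality now yields

$$(T_\alpha-\mathbb ET_\alpha)-(T^0_\alpha-\mathbb ET^0_\alpha)\prec\sigma^5(q+\sigma). \tag{19}$$

It remains to find the limit of $T_\alpha^0$. We have $T^0_\alpha=(\operatorname{tr}\Gamma_\alpha)I-\Gamma_\alpha$, where $(\Gamma_\alpha)_{kl}=\langle\omega^k,PF_\alpha P\omega^l\rangle$ and $\omega^k$ is the $k$th coordinate field.

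By (4), $F_\alpha$ has operator norm $O(\beta^3)$ and $\|F_\alpha\|_F^2\asymp\beta^3$. Every edge lies on a 4-cycle, so $P_{ee}\ge1/4$. Therefore

$$\|PF_\alpha P\|_F^2=\sum_{e,e'}F_\alpha(e)F_\alpha(e')P_{ee'}^2\asymp\beta^3 .$$

For $\alpha\ne\gamma$, we have $w_\alpha w_\gamma\le q$. Together with (4) and (18), this gives $\operatorname{tr}(F_\alpha PF_\gamma P)\lesssim s^{-3}q^2+s^{-4}$, which is $o(\beta^3)$.

Set $\nu=\sigma^2\|PF_\alpha P\|_F\asymp\sigma^5$. For fixed symmetric matrices $C_\alpha$, the variable $\nu^{-1}\sum_\alpha\operatorname{tr}C_\alpha(\Gamma_\alpha-\mathbb E\Gamma_\alpha)$ is a centered quadratic form in standard Gaussians. Its variance tends to $2\sum|C_\alpha|^2$, and its operator norm is $O(\beta^{3/2})$. After diagonalization, Lyapunov's central limit theorem applies.

Thus the matrices $(\Gamma_\alpha-\mathbb E\Gamma_\alpha)/\nu$ converge to independent GOE matrices, and (19) transfers the limit to the $M_\alpha$. The limit has a density because the map $\Gamma\mapsto(\operatorname{tr}\Gamma)I-\Gamma$ is invertible. ∎

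### B.4 Proof of Lemma 5

Let $P_0$ be the orthogonal projection onto the span of the $\phi_\alpha$. Let $A_\perp^{-1}$ be the inverse of $A$ on the orthogonal complement, extended by zero.

**Lemma 10.** Let $w=w_\alpha$, and let $T$ be symmetric and couple only equal or adjacent vertices. Then

$$|T[f/w,\,wg]|\lesssim\|T\|_{\rm form}\|f\|_*\|g\|_*,\qquad \|w^{-1}A_\perp^{-1}T(wg)\|_*\lesssim\|T\|_{\rm form}\|g\|_* .$$

*Proof.* Take a partition of unity $\{\pi_k\}$ with $O((\beta s)^3)$ members, each $O(\beta)$-Lipschitz and supported in a cube of side $O(1/\beta)$. The term $T[\pi_kf/w,\pi_lwg]$ vanishes unless the two supports meet or are adjacent. In that case $w$ is within a constant factor of a single number on both supports. Each term is thus at most $C(\beta s)^2\|T\|_{\rm form}\|f\|_*\|g\|_*$. This proves the first bound.

For any operator $\mathcal T$, write $\mathcal T^w=w^{-1}\mathcal Tw$. It remains to show that $(A_\perp^{-1})^w$ has norm $\lesssim1$ from the dual of $\|\cdot\|_*$ to $\|\cdot\|_*$.

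The one-dimensional kernel $k_\tau=e^{-\tau(h-\lambda_+)}$ is symmetric and entrywise nonnegative. The one-dimensional version of (12) and the spectral theorem give $\|\nabla k_{\tau/2}f\|\le C(\beta+\tau^{-1/2})\|f\|$. The inequality preceding (1) then gives $k_\tau(x,y)\le C(\beta+\tau^{-1/2})$.

Direct substitution shows that $(\lambda_+-h)\varphi\le2q\sinh\beta\cdot\mathbf 1_{\{s\}}$. Applying $k_\tau$, integrating in time and using $\varphi\ge q$, we obtain

$$k_\tau\varphi\le\varphi+Cq\beta(\beta\tau+\sqrt\tau)\le C(1+\beta^2\tau)\varphi .$$

With its mirror image, this gives $\sum_yk_\tau(x,y)e^{\beta|x-y|}\le C(1+\beta^2\tau)$. By tensorization and Schur's test, $(e^{-\tau A})^w$ has $\ell^2$ operator norm at most $C(1+\beta^2\tau)^3$.

Next, $w_\gamma(x)w_\gamma(y)\le e^{-\beta|x-y|_1}$, and $qw_{\gamma'}\le w_\gamma$ for adjacent corners. By (4), $P_0^w$ and $(P_0A)^w$ therefore have $\ell^2$ operator norms $\lesssim1$ and $\lesssim s^{-2}$. For $\tau_0=\beta^{-2}\log^2\sigma$, write

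$$A_\perp^{-1}=\int_0^{\tau_0}e^{-\tau A}(I-P_0)\,d\tau+e^{-\tau_0A}A_\perp^{-1}.$$

The last term is smaller than every power of $\sigma$, and conjugation by $w$ costs at most $q^{-3}$. Hence $(A_\perp^{-1})^w$ has $\ell^2$ operator norm $\lesssim s^2$.

Finally, put $\mathcal R=(A+\varsigma I)^{-1}$, where $\varsigma=C_1\beta^2$. We have $L[f/w,wf]\ge\|\nabla f\|^2-C\beta^2\|f\|^2$. For large $C_1$, (12) then gives $\langle f,(A+\varsigma I)^wf\rangle\ge\frac12\|f\|_*^2$. Thus $\mathcal R^w$ has norm at most 2 from the dual norm to $\|\cdot\|_*$. The spectral theorem gives

$$A_\perp^{-1}=\mathcal R+\mathcal R\big[\varsigma I-P_0(A+2\varsigma I)+\varsigma^2A_\perp^{-1}\big]\mathcal R .$$

After conjugation by $w$, the bracket has $\ell^2$ operator norm $\lesssim s^{-2}$. Since $\|f\|\le s\|f\|_*$, the claim follows. ∎

To prove Lemma 5, take $\psi$ as in (14) and write $P_0\psi=\sum_\alpha\phi_\alpha u_\alpha$, with $u_\alpha\in\mathbb R^3$. Projecting (14) onto the complement gives $(I+A_\perp^{-1}W_\lambda)\psi=P_0\psi$.

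By Lemma 10 and (15), the Neumann series for the inverse converges in each of the eight weighted norms $\|\cdot/w_\alpha\|_*$. Apply it to each summand of $P_0\psi$ separately. Since $\|\phi_\alpha/w_\alpha\|_*\lesssim1/s$, we obtain

$$\psi=\sum_\alpha(\phi_\alpha u_\alpha+r_\alpha),\qquad \|r_\alpha/w_\alpha\|_*\lesssim\sigma|u_\alpha|/s .$$

Now test (14) against $\phi_\alpha$, and apply the first bound of Lemma 10 to the summand indexed by $\gamma$, with weight $w_\gamma$. The norm $\|w_\gamma\phi_\alpha\|_*$ is $\lesssim1/s$ for $\gamma=\alpha$, and $\lesssim q/s$ otherwise. By (1), $\Psi^{\mathsf T}N\Psi$ is $I+\tilde O(\sigma)$ as a form on unit fields of $*$-norm $\lesssim1/s$. Therefore

$$t(\Delta u)_\alpha+(T_\alpha-\lambda I)u_\alpha=\tilde O(\sigma^6|u_\alpha|+\sigma^5q).$$

Divide by $t$ and put $\mu=(\lambda-\bar T)/\nu$. Collecting the three eigenvectors as columns gives (5) and the first part of (6). The second part follows from their $N$-orthonormality. ∎

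## Appendix C: Proof of the main results

### C.1 Proof of Theorem 6(a) and Theorem 8

Work on the good event. In both cases, (16) shows that $\phi_0$ is within a factor $\sigma^{-o(1)}$ of $n^{-1/2}$. We have the ground-state identity

$$A[\phi_0f]=\sum_{e=(i,j)}\phi_0(i)\phi_0(j)|\nabla f_e|^2 .$$

Together with $\lambda_2(L)\asymp s^{-2}$ and (13), it gives $\|r\|_*^2\lesssim A[r]$ for every $r\perp\phi_0$.

Write $\psi=\phi_0u+r$ with $r\perp\phi_0$. Then (14) gives $A[r]=-W_\lambda[r,\psi]$, so $\|r\|\lesssim\eta$ by (15). Hence each $y^k$ is within $\tilde O(\eta)$ of a field $\phi_0u^k$. By orthonormality, the matrix $(u^1,u^2,u^3)$ is within $\tilde O(\eta)$ of $N[\phi_0]^{-1/2}$ times an orthogonal matrix.

After positive rescaling, the blocks $Y_x^*$ are thus within $\tilde O(\eta)$ of one orthogonal matrix in root mean square. Since $\eta\le C\kappa^{-1/16}$, most blocks have the same determinant sign as this matrix, and Step 3 makes it a rotation. Inequality (2) gives $\mathrm{err}\lesssim\eta$, which proves both statements. ∎

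### C.2 Proof of Theorem 6(b)

Here $\varepsilon\to0$ polynomially and $\sigma\lesssim\varepsilon$. Work on the good event. In this subsection, a bar denotes the average over the corners.

By (6), $X_\alpha-\bar X=\tilde O(\varepsilon)$. The polar decomposition therefore gives $\sqrt8\,\bar X=S_0O$, where $O$ is orthogonal and $S_0=I+\tilde O(\varepsilon^2+\sigma)$ is symmetric. Put $X'=\sqrt8\,XO^{\mathsf T}$ and $\Lambda'=O\Lambda O^{\mathsf T}$. Averaging (6), and applying $\Delta^\dagger$ to it, gives

$$\varepsilon(\Lambda'-\bar M)=\tilde O(\varepsilon^2+\sigma),\qquad X'=S_0-\varepsilon\Delta^\dagger(MX'-X'\Lambda')+\tilde O(\sigma).$$

Iterating twice, with $X^{(1)}=-\Delta^\dagger M$, we obtain

$$X'=S_0+\varepsilon X^{(1)}-\varepsilon^2\Delta^\dagger(MX^{(1)}-X^{(1)}\bar M)+\tilde O(\varepsilon^3+\sigma).$$

The first two terms are symmetric. The antisymmetric part of $X'$ is therefore $\varepsilon^2\Omega+\tilde O(\varepsilon^3+\sigma)$, where

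$$\Omega=\tfrac12\Delta^\dagger[M+\bar M,\ \Delta^\dagger M],\qquad \bar\Omega=0 .$$

The polynomial map $M\mapsto\Omega$ is not identically zero. To see this, label the corners by $\alpha\in\{\pm1\}^3$ and take $M_\alpha=\alpha_1C_1+\alpha_2\alpha_3C_2$, with $C_1,C_2$ symmetric. Then $[M,\Delta^\dagger M]_\alpha=-\frac14\alpha_1\alpha_2\alpha_3[C_1,C_2]$. Hence $\Omega\ne0$ almost surely under the limit law of Lemma 4.

We have $\sqrt8\,\phi_0=\sum_\alpha\phi_\alpha$. The functions $p_\alpha=\phi_\alpha/(\sqrt8\,\phi_0)$ thus sum to one. By (4), they are bounded, satisfy $|\nabla p_\alpha|\lesssim1/s$, and approach the indicators of the eight octants in root mean square.

By (5), $(Y_x^*)^{\mathsf T}$ is a positive multiple of $\Psi_x\Upsilon_xO$, where

$$\Upsilon_x=\sum_\alpha p_\alpha(x)X'_\alpha+\rho_x,\qquad n^{-1/2}(\|\rho\|+s\|\nabla\rho\|)\lesssim\sigma .$$

Most of the $\Upsilon_x$ are near $I$, so Step 3 ensures $\det O=1$. Thus $\mathrm{err}$ is the root-mean-square distance from the field $\Pi(\Psi\Upsilon)$ to the nearest constant rotation.

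The map $\Pi$ is bounded everywhere and smooth near $I$. It equals $I$ on symmetric matrices near $I$, and its derivative at $I$ extracts the antisymmetric part. Consequently

$$\Pi(\Psi_x\Upsilon_x)=I+\varepsilon^2\sum_\alpha p_\alpha(x)\Omega_\alpha+\tilde O(\varepsilon^3+\sigma+|\rho_x|). \tag{20}$$

This gives $\mathrm{err}\lesssim\varepsilon^2+\sigma$, which is the claimed upper bound.

Suppose $\ell>1/2$, so that $\varepsilon^2$ exceeds $\sigma$ by a polynomial factor. The error is at least the spatial standard deviation of the field (20). After division by $\varepsilon^2$, this converges in law to $(\frac18\sum_\alpha|\Omega_\alpha|^2)^{1/2}$, which is almost surely positive. This proves the lower bound.

Suppose $\ell\le1/2$, and write $\Pi(\Psi\Upsilon)=e^\theta\,\Pi((I+Z)\Upsilon)$. In root mean square, $(I+Z)\Upsilon$ tends to $I$ and has gradient $\tilde O(\sigma^2)$. Its projection therefore changes by at most $\sigma^{3/2}$ across all but $o(n)$ edges.

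On the other hand, $\nabla\theta_e$ is Gaussian with coordinate variance $\sigma^2(1-P_{ee})$. This is at least $\sigma^2/6$, because $L\preceq12I$. By Markov's inequality, with probability tending to one, $|\nabla\theta_e|\ge\sigma/\log(1/\sigma)$ on all but $o(n)$ edges. Since $\|\nabla\Pi(\Psi\Upsilon)\|^2\le12n\,\mathrm{err}^2$, we obtain $\mathrm{err}\ge\sigma^{1+o(1)}$. ∎

### C.3 Proof of Theorem 6(c)

We first show that the limit matrices of Lemma 4 almost surely have three properties.

- **(G1)** Their 24 eigenvalues are distinct.
- **(G2)** Eigenvectors belonging to different corners are not orthogonal.
- **(G3)** Let $(\mu_k,v_k)_{k=1}^3$ be any orthonormal eigensystem of $M_\alpha$. For $\gamma\ne\alpha$, let $\Phi_\gamma$ have columns $(M_\gamma-\mu_kI)^{-1}v_k$. If $\gamma,\gamma'$ are distinct neighbors of $\alpha$, then no orthogonal $R$ makes both $R\Phi_\gamma$ and $R\Phi_{\gamma'}$ symmetric.

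Property (G1) holds because the law has a density. For (G2), condition on $M_\alpha$ and fix one of its eigenvectors $v$. If $M_\gamma$ has an eigenvector orthogonal to $v$, then $\det(v,M_\gamma v,M_\gamma^2v)=0$. This is a nontrivial polynomial condition on $M_\gamma$.

For (G3), condition on $M_\alpha$ and use coordinates in which $v_k=e_k$. Diagonal choices of $M_\gamma$ give a dense set of diagonal matrices $\Phi_\gamma$. Since $\Phi_\gamma$ is rational in $M_\gamma$, the matrix $\Phi_\gamma^{\mathsf T}\Phi_\gamma$ almost surely has distinct positive eigenvalues. If $R\Phi_\gamma$ is symmetric, it is one of the eight symmetric square roots of this matrix. This leaves eight candidates for $R$, all independent of $M_{\gamma'}$.

For fixed $R$, symmetry of $R\Phi_{\gamma'}$ is a rational condition on $M_{\gamma'}$, so it suffices to show that it does not hold identically. If it did, diagonal choices of $M_{\gamma'}$ would force $R$ to be diagonal. The $(1,2)$ and $(2,1)$ entries of $\Phi_{\gamma'}$ would then always have equal modulus. However, for $M_{\gamma'}=xI+e_1e_2^{\mathsf T}+e_2e_1^{\mathsf T}$, these entries are

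$$-\frac1{(x-\mu_2)^2-1}\qquad\text{and}\qquad-\frac1{(x-\mu_1)^2-1},$$

which differ in modulus for large $x$. This proves (G3).

By Skorokhod's theorem, we can couple the instances so that, almost surely, the good event eventually holds and the $M_\alpha$ converge to a limit satisfying (G1)–(G3). It suffices to prove $\liminf\mathrm{err}>0$ for each such realization. Suppose instead that, along a subsequence, $R^{(0)}_x$ approaches a constant rotation $R$ in root mean square.

Here $\varepsilon\to\infty$ polynomially. Divide (6) by $\varepsilon$ and pass to a further subsequence. The three columns of the stacked $24\times3$ matrix $X$ converge to orthonormal eigenvectors of the limit of $\operatorname{Diag}(M_\alpha)$. By (G1), the $k$th limit is supported at a single corner $\alpha_k$. Denote its value there by $v_k$ and its eigenvalue by $\mu_k$.

For a corner $\gamma$, let $\mathcal V_\gamma=\{x:|x-\gamma|_1\le s/(4\ell)\}$. This set contains a fixed positive fraction of the vertices. On it, for $\alpha\ne\gamma$,

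$$w_\alpha/w_\gamma\le q\,e^{\beta s/(2\ell)}\lesssim\sigma^{1/2}/\varepsilon .$$

By (4) and (5), the root mean square over $\mathcal V_\gamma$ of $n^{-1/2}(Y_x^*)^{\mathsf T}/\phi_\gamma(x)-X_\gamma$ is $\tilde O(\sigma|X_\gamma|+\sigma^{1/2}/\varepsilon)$.

Stationarity of the nearest rotation implies that $R_x^{(0)}(Y_x^*)^{\mathsf T}$ is symmetric at every vertex. Passing to the limit on $\mathcal V_\gamma$ gives the following implication:

$$\text{if }X_\gamma\text{ or }\varepsilon X_\gamma\text{ converges to }\hat X,\text{ then }R\hat X\text{ is symmetric.} \tag{21}$$

Suppose first that the corners $\alpha_k$ are not all equal. The $l$th column of $\lim X_{\alpha_k}$ is $v_l$ if $\alpha_l=\alpha_k$, and zero otherwise. By (21), $Rv_k$ is supported on the coordinates $\{l:\alpha_l=\alpha_k\}$. Vectors $v_k$ from different corners are then orthogonal, which contradicts (G2).

Suppose instead that all three corners equal $\alpha$, and let $\gamma$ be a neighbor of $\alpha$. Then $-(\Delta X)_\gamma\to(v_1,v_2,v_3)$. By (G1), the map $X_\gamma\mapsto M_\gamma X_\gamma-X_\gamma\Lambda$ has a bounded inverse, so (6) gives $\varepsilon X_\gamma\to\Phi_\gamma$. Applying (21) to two neighbors contradicts (G3).

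Neither case used the signs of the eigenvectors, so the conclusion holds for either outcome of Step 3. ∎

### C.4 Proof of Corollary 7

By (4), $n^{-1/2}\|\phi_\alpha\|_1=O((\beta s)^{-3/2})\to0$. Equation (5) then gives $n^{-1}\sum_xY^*_x\to0$ on the good event. Since $\underline R_x=I$,

$$\frac{d_{\mathcal O}(\underline R,Y^*)^2}{n}=6-2\max_{O\in \mathrm O(3)}\operatorname{tr}\Big(O\,\frac1n\sum_xY_x^*\Big)\longrightarrow6 .\qquad∎$$
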